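# A Square Law for Worst-Case Decentralization in Proper Delegation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiayias, Koutsoupias, Marmolejo-Cossio and Stouka introduced proper delegation games for proof-of-stake systems and found experimentally that participation, decentralization and expenditure compete. We determine how far their reward schemes can be improved when idle utilities are private and at most $w$ per unit of stake, and guarantees must hold in every pure equilibrium. Suppose that a scheme never spends more than $E$, sometimes reaches participation $P$, and always forces a coalition controlling a fraction $\ell$ of the active stake to pledge at least $D$. For stakes and operating costs in fixed positive ranges and $E/P\to0$, we prove
$$D\le\Big(\frac{4\ell}{1-\ell}+o(1)\Big)\frac{E^2}{w^2P}+O(1).$$
This holds for every pool reward function that is nondecreasing in delegation, provided that delegators are paid the max-delegate rate. A proper scheme attains the constant when stakes are distinct, $E^2/P\to\infty$, and the agents share a cost that tends to zero slowly. For distinct bounded stakes, a rate that falls as participation grows gives $D=\Omega(E)$ instead, with full participation whenever idle utilities are small. With $n$ agents and budget $\sqrt n$, the two guarantees are $O(1)$ and $\Omega(\sqrt n)$.

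## 1 Introduction

Delegation lets a proof-of-stake (PoS) system draw on stakeholders who will not run a validator. It also separates the power of a stake pool operator (SPO) from the stake that the operator has at risk. A designer therefore wants a large active stake, wants every controlling group of pools to have a large pledge, and wants to pay little for both.

Kiayias et al. [5] study these objectives in *proper delegation games*. Every pool that can afford it pays delegators one common rate, the *max-delegate rate*, which is just high enough to stop any delegator from opening a pool. They give sufficient conditions for equilibrium and use them to compare several reward functions numerically. This leaves open how well the best reward function can do. We answer that question for a designer who does not know what the agents could earn elsewhere.

### 1.1 Related Work and Motivation

The closest work is [5], from which we take the game and the objectives. Its experiments show that one scheme can have equilibria of different decentralization, and that idle utilities change how much stake is delegated. Our lower bound comes from combining these two effects. The model descends from the Cardano scheme of Brünjes et al. [2], and the pledge-based measure of decentralization is related to that of Ovezik and Kiayias [7].

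Other analyses of pooling address different questions. Gersbach et al. [3] study how to split rewards in the presence of malicious agents. Kiayias et al. [4] bound the price of stability of sharing rules within a pool, measured by the number of pools. Sokoto et al. [9] document concentration in a deployed delegation system. We know of no earlier bound that ties together the three objectives of [5] over all proper reward functions.

Our constructions use two existing ideas. The first is to make a pool's capacity proportional to its pledge, as in the Cardano proposal CIP-50 [6]. Our lower bound covers such caps, so they do not suffice under the max-delegate rate. The second is to share a fixed budget proportionally, as in budget-feasible mechanisms [8] and compensation design [1]. The objectives in those two works depend only on who participates, whereas decentralization also depends on where the stake is placed.

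### 1.2 Overview

Suppose that each agent's idle utility is at most $w$ per unit of stake. A budget $E$ can then secure about $M=E/w$ pledged stake against the best outside option. One might hope for decentralization of order $M$, but the max-delegate rate allows only order $M^2/P$.

The reason is as follows. To reach participation $P\gg M$, a scheme must offer a rate of at most about $E/P$. At that rate, an operator who is paid $w$ per unit of pledge can afford delegation of order $P/M$ times that pledge. If outside stake of only order $M$ turns up, all of it fits into pools of total pledge about $M^2/P$.

Such a lopsided profile need not be an equilibrium. The operator of a crowded pool may close it and delegate to an empty one, and the reward function may be designed to provoke this. We block the deviation by first filling every pool until it yields at most $w/2$ per unit of stake. The main step is to show that this takes little stake, whatever the reward function.

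Our guarantees are worst-case over types and over pure equilibria. The lower bound makes no claim about average performance under a known prior. As in [5], agents have fixed identities.

### 1.3 Roadmap of our Results

Section 2 recalls the game. Section 3 proves the square law, with explicit error terms and conditions (Theorem 10). Section 4 builds a proper scheme that pays nothing for delegation and matches the law, including its constant, for distinct bounded stakes and a small common cost (Theorem 15 and Corollary 16). Section 5 changes the rate rule and obtains decentralization linear in the budget, for distinct bounded stakes and private costs (Theorem 18 and Corollary 20). Section 6 concludes.

## 2 The Delegation Game

There are $n$ agents with public stakes $s_1\ge\dots\ge s_n>0$. We write $s(A)=\sum_{i\in A}s_i$, $\Lambda_k=s_1+\dots+s_k$ and $S=\Lambda_n$. Agent $i$ has a private operating cost $c_i\in[c_{min},c_{max}]$, where $c_{min}>0$, and a private idle utility $\epsilon_i\in(0,ws_i]$. A *type profile* lists these values for all agents. The designer knows the stakes and the bounds $c_{min},c_{max},w$.

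**Player Strategies.** An agent may stay idle and receive $\epsilon_i$, operate a pool with pledge $s_i$ at cost $c_i$, or split $s_i$ among the pools of other agents. A pool is *active* if its owner operates it. An active pool $j$ with external delegation $\beta_j$ has size $\sigma_j=s_j+\beta_j$. We also call $\beta_j$ its *load*, and we call the pool *solo* if $\beta_j=0$.

**Rewards.** A *scheme* consists of a pool reward function $\rho(\lambda,\beta)\ge0$ and a rule that assigns a rate $r(\mathbf p)\ge0$ to each strategy profile $\mathbf p$. We write $\rho_j(\beta)=\rho(s_j,\beta)$ and call $q_j=\rho_j(\beta_j)/\sigma_j$ the *yield* of pool $j$.

**Definition 1 (Uniform delegation rewards [5]).** Each unit delegated to an active pool $j$ earns $\min\{r(\mathbf p),q_j\}$, and stake delegated to an inactive pool earns nothing. The operator keeps the rest of the pool's reward. The pool is *feasible* if $q_j\ge r(\mathbf p)$.

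The operator's utility is thus $\rho_j(\beta_j)-r(\mathbf p)\beta_j-c_j$ if the pool is feasible, and $q_js_j-c_j$ otherwise. We abbreviate pure Nash equilibrium to PNE.

**Definition 2 (Max-delegate rate and proper schemes [5]).** Let $\alpha_i=(\rho_i(0)-c_{min})/s_i$. The *max-delegate rate* $r_M(\mathbf p)$ is the largest $\alpha_i$ of a delegator, or $0$ if no delegator has $\alpha_i>0$. A scheme is *proper* if:

- it uses the rate $r_M$;
- $\rho(\lambda,\beta)=a(\lambda)+b(\lambda)\min\{\beta,\tau-\lambda\}$ for $\lambda\le s_1$, with $a,b\ge0$ and a cap $\tau>s_1$;
- the per-unit profit of a solo pool is nondecreasing in its pledge.

### 2.1 Participation, Decentralization and Expenditure Objectives

Fix $\ell\in(0,1)$ and put $\kappa=\ell/(1-\ell)$.

**Definition 3 (Objectives [5]).** Participation is $O^P=\sum_j\sigma_j$ and expenditure is $O^E=\sum_j\rho_j(\beta_j)$, with both sums over active pools. A set of active pools is *controlling* if its total size is at least $\ell O^P$. Decentralization $O^D_\ell$ is the least total pledge of a controlling set, or $0$ if no pool is active.

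As in the computations of [5], expenditure counts only what the system pays to pools. Note that a set is controlling exactly when its size is at least $\kappa$ times the size of the other pools.

**Definition 4.** A scheme *achieves* $(P,D,E)$ if:

1. for every type profile, every PNE has $O^E\le E$ and $O^D_\ell\ge D$;
2. for at least one type profile, some PNE has $O^P\ge P$.

We ask very little about participation, and we do not require equilibria to exist for all types. Both choices strengthen the lower bound. The schemes that we construct have a PNE for every type profile.

## 3 A Lower Bound for Max-Delegate Rewards

Throughout this section, $\rho(\lambda,\beta)$ is any function that is nondecreasing in $\beta$, the rate is $r_M$, and the scheme achieves $(P,D,E)$ with $P,E>0$. Write $c=c_{min}$ and $M=E/w$. We assume
$$\xi:=\Big(\frac{9}{1-\ell}+\frac{4c}{ws_n}\Big)\frac MP\le\frac13
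\qquad\text{and}\qquad
c>\frac{Es_1^2}{(1-\ell)P^2}.\tag{1}$$
The first condition says that the budget is well below the cost of paying everyone $w$. The second says that operating a pool is not essentially free. When stakes, costs and $w$ lie in fixed positive ranges, both hold once $E/P$ is small enough and $P\ge1$.

The bound that we seek is trivial if $D\le2s_1$, so we assume $D>2s_1$. In every type profile that we construct, all costs equal $c$.

### 3.1 Structural Results regarding Pledge and Rates

Let $K=\{i:\alpha_i>w\}$ be the *core*. These are the agents who, at cost $c$, prefer a solo pool to any outside option.

**Lemma 5 (Solo equilibria).** *We have $\sum_{i:\alpha_i>0}\rho_i(0)\le E$ and $D\le s(K)\le M$. In particular, $K\ne\emptyset$ and $s_1<M/2$.*

*Proof.* Fix $t\in\{0,w\}$. Let the agents with $\alpha_i>t$ run solo pools, with $\epsilon_i=\min\{\alpha_i,w\}s_i$. Let the others be idle, with $\epsilon_i=ws_i$.

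An operator earns $\alpha_is_i\ge\epsilon_i$. An agent who switches to delegating is the only delegator, and so earns at most $\max\{0,\alpha_i\}s_i$. An idle agent who opens a pool earns $\alpha_is_i\le ws_i$. The profile is therefore a PNE.

Taking $t=0$ gives the first claim. Since $\rho_j(0)>ws_j$ on $K$, it also gives $s(K)\le M$. Taking $t=w$ gives $D\le s(K)$. ∎

Put $Q=7M/(1-\ell)$. By (1), $Q\le\xi P\le P/3$ and $M\le P/27$. The next lemma provides this much stake that can be delegated at a low rate.

**Lemma 6 (A low rate).** *There is an agent $i_0$ such that $r:=\alpha_{i_0}$ satisfies $0<r\le E/(P-Q)$, and the set $T=\{i:\alpha_i\le r\}$ has $s(T)\ge Q$.*

*Proof.* Let $r_0$ be the least positive $\alpha_i$. We first show that $r_0\le E/P$. Take a PNE with $O^P\ge P$, and let $j$ be an active pool of least yield $q$. Then $q\le E/P$, so it suffices to rule out $q<r_0$.

Suppose that $q<r_0$. If pool $j$ were solo, then $\rho_j(0)-c_j\ge\epsilon_j>0$, which would give $q>\alpha_j\ge r_0$. So pool $j$ has a delegator. That delegator's utility is positive, so the rate is positive and hence at least $r_0$. Pool $j$ is therefore infeasible, and its operator earns $qs_j-c_j$.

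Since $D>s_1$, pool $j$ is not controlling by itself. The other pools thus have total size $W>(1-\ell)P$. Let $j$ close its pool and delegate to them in proportion to their sizes. The rate does not fall. Each of these pools grows by the factor $1+s_j/W$, so it still yields at least $qW/(W+s_j)$. Agent $j$ now earns at least
$$qs_j-\frac{qs_j^2}{W}\ \ge\ qs_j-\frac{Es_1^2}{(1-\ell)P^2}\ >\ qs_j-c_j,$$
which is a contradiction. Hence $r_0\le E/P$.

Now let $r$ be the least positive value among the $\alpha_i$ for which $s(\{i:\alpha_i\le r\})\ge Q$. It exists because $S\ge P>Q$. If $r=r_0$, we are done. Otherwise the agents with $\alpha_i<r$ hold less than $Q$. The remaining agents then hold more than $P-Q$, and Lemma 5 gives $r(P-Q)\le E$. ∎

We fix $i_0$, $r$ and $T$, and define
$$\nu=\frac w2,\qquad E'=\frac{EP}{P-Q},\qquad \bar W=\frac{E'}{\nu}.$$
From $Q\le P/3$ and $M\le P/27$ we obtain
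$$r<\nu,\qquad E+rQ\le E',\qquad \bar W\le3M.\tag{2}$$
In particular, $T$ and $K$ are disjoint.

### 3.2 Sufficient Conditions for Pure Nash Equilibrium

Call a number *attainable* if it equals $s(T')$ for some $T'\subseteq T$ containing $i_0$. Adding the agents of $T$ one at a time, starting with $i_0$, shows that
$$\text{for every }x\in[0,Q],\text{ some attainable number lies in }[x,x+s_1].\tag{3}$$

Let $\beta=(\beta_j)_{j\in K}$ be a vector of loads with attainable sum $s(T')$. In the profile $\mathbf p(\beta)$, the core agents operate, the agents of $T'$ delegate so as to produce these loads, and everyone else is idle. We set $\epsilon_i=rs_i$ on $K\cup T'$ and $\epsilon_i=ws_i$ elsewhere. The rate in $\mathbf p(\beta)$ is $r$. Write
$$U_j(x)=\rho_j(x)-rx-c.$$

**Lemma 7.** *The profile $\mathbf p(\beta)$ is a PNE if either of the following holds.*

- *(a) $U_j(\beta_j)\ge\alpha_js_j$ for all $j\in K$.*
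- *(b) For all $j\in K$, we have $U_j(\beta_j)\ge\nu s_j$, and $\rho_j(\beta_j+x)\le\nu(\sigma_j+x)$ for all $x\in(0,s_1]$.*

*Proof.* In both cases $U_j(\beta_j)\ge rs_j$. So every pool is feasible, and operator $j$ earns $U_j(\beta_j)\ge\epsilon_j$.

A delegator earns $rs_i=\epsilon_i$. No other split pays more, and a solo pool pays $\alpha_is_i\le rs_i$. An idle agent has $\alpha_i\le w$, so it earns at most $ws_i=\epsilon_i$ by delegating or by opening a pool.

Finally, let operator $j$ switch to delegating. The rate becomes $\alpha_j$, so $j$ earns at most $\alpha_js_j$, which settles case (a). In case (b), every active pool that receives stake from $j$ then yields at most $\nu$, so $j$ earns at most $\nu s_j$. ∎

### 3.3 Filling the Pools

To use condition (b), we must lower every yield to $\nu$. The budget is only assumed to hold at equilibrium, so a pool could in principle keep a high yield under a very large load. The next lemma rules this out.

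**Lemma 8 (The budget away from equilibrium).** *Every vector of loads with $\sum_{j\in K}\beta_j\le Q-s_1$ satisfies $\sum_{j\in K}\rho_j(\beta_j)\le E'$.*

*Proof.* Let $z_j=\rho_j(\beta_j)-\rho_j(0)-r\beta_j$, let $J=\{j\in K:z_j>0\}$, and let $Z=\sum_{j\in J}z_j$. If $Z<rs_1$, then Lemma 5 and (2) give
$$\sum_{j\in K}\rho_j(\beta_j)\le E+r(Q-s_1)+Z\le E'.$$

Suppose that $Z\ge rs_1$. By (3), there is $e\in[0,s_1]$ such that $e+\sum_{j\in J}\beta_j$ is attainable. Set $\beta'_j=\beta_j+ez_j/Z$ on $J$ and $\beta'_j=0$ on $K\setminus J$. For $j\in J$ we have $r(\beta'_j-\beta_j)\le z_j$, so monotonicity of $\rho_j$ gives
$$U_j(\beta'_j)\ge U_j(\beta_j)-z_j=\alpha_js_j.$$
For $j\notin J$ we have $U_j(0)=\alpha_js_j$. By Lemma 7(a), $\mathbf p(\beta')$ is a PNE, and so $\sum_{j\in K}\rho_j(\beta'_j)\le E$.

Now $\rho_j(\beta_j)\le\rho_j(\beta'_j)+r\beta_j$ holds for every $j\in K$: by monotonicity on $J$, and because $z_j\le0$ outside $J$. Summing gives the bound $E+rQ\le E'$. ∎

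**Lemma 9 (Base loads).** *There are loads $(\beta^0_j)_{j\in K}$ such that:*

1. *$\rho_j(\beta)\le\nu(s_j+\beta)$ whenever $\beta^0_j<\beta\le Q-s_1$;*
2. *$\sum_{j\in K}(s_j+\beta^0_j)\le\bar W$;*
3. *$U_j(\beta^0_j+y)\ge\nu s_j$ whenever $0\le y\le Fs_j$, where $F=(1-\xi)P/(2M)$.*

*Proof.* Define
$$\beta^0_j=\sup\{\beta\in[0,Q-s_1]:\rho_j(\beta)\ge\nu(s_j+\beta)\}.$$
The set contains $0$ because $j\in K$, and the first claim is immediate. Since $\rho_j$ is nondecreasing, the inequality passes to the supremum:
$$\rho_j(\beta^0_j)\ge\nu(s_j+\beta^0_j).\tag{4}$$

For the second claim, apply Lemma 8 with only pool $j$ loaded. Together with (4), this gives $s_j+\beta^0_j\le\bar W$ for each $j$. If these sizes summed to more than $\bar W$, some subset of them would have its sum in $(\bar W,2\bar W]$. Load only that subset. Its total load is at most $6M\le Q-s_1$, and by (4) its total reward exceeds $\nu\bar W=E'$. This contradicts Lemma 8.

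For the third claim, (4) gives $r\beta^0_j\le(r/\nu)\rho_j(\beta^0_j)-rs_j$. Also $\rho_j(\beta^0_j)\ge\rho_j(0)\ge2\nu s_j+c$. Using $r<\nu$, we get
$$\begin{aligned}
U_j(\beta^0_j+y)&\ge\Big(1-\frac r\nu\Big)(2\nu s_j+c)+rs_j-c-ry\\
&=\nu s_j+r\Big[\Big(\frac\nu r-1-\frac{c}{\nu s_j}\Big)s_j-y\Big].
\end{aligned}$$
It remains to note that, by Lemma 6 and the definition of $\xi$,
$$\frac\nu r-1-\frac c{\nu s_j}\ \ge\ \frac{P-Q-2M-4Mc/(ws_n)}{2M}\ \ge\ F.\qquad∎$$

### 3.4 Putting Everything Together

**Theorem 10 (Square law).** *Let a scheme use the max-delegate rate and a pool reward function that is nondecreasing in delegation. If it achieves $(P,D,E)$ and (1) holds, then*
$$D\ \le\ \frac{4\ell}{1-\ell}\cdot\frac{E^2}{(1-\xi)^2w^2P}+2s_1.$$
*In particular, this holds for every proper scheme.*

*Proof.* Put $Y=\kappa\bar W$ and $\Lambda^*=(Y+s_1)/F$. We show that $D\le\Lambda^*+s_1$. If $s(K)<\Lambda^*$, this follows from Lemma 5. Otherwise choose $C\subseteq K$ with $\Lambda^*\le s(C)\le\Lambda^*+s_1$.

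By Lemma 9 and (2),
$$\sum_{j\in K}\beta^0_j+Y\le\frac{\bar W}{1-\ell}\le\frac{3M}{1-\ell}\le Q.$$
So (3) provides $Y'\in[Y,Y+s_1]$ such that $\sum_j\beta^0_j+Y'$ is attainable. Start from the base loads and add $Y'$ to the pools of $C$, in proportion to their pledges. Call the resulting loads $\beta$.

Pool $j\in C$ receives at most $Fs_j$ extra stake, so $U_j(\beta_j)\ge\nu s_j$ for all $j\in K$. Every load also satisfies
$$\beta_j+s_1\le\frac{3M}{1-\ell}+2s_1\le Q-s_1,$$
so the first claim of Lemma 9 gives the other half of condition (b). By Lemma 7, $\mathbf p(\beta)$ is a PNE.

In this equilibrium, $C$ has size at least $\kappa\bar W$ and the other pools have total size at most $\bar W$. Thus $C$ is controlling, and $D\le\Lambda^*+s_1$.

Finally, $F\ge1$ and $\bar W\le2M/(1-\xi)$, so
$$D\le\frac{\kappa\bar W}{F}+2s_1\le\frac{4\kappa M^2}{(1-\xi)^2P}+2s_1.\qquad∎$$

**Observation 11.** The theorem also applies if idle utilities range independently over a fixed interval $(0,\bar\epsilon]$, with $w=\bar\epsilon/s_1$. Every type profile that we constructed lies in that range, and Lemma 6 uses no upper bound on idle utilities in the equilibrium that attains $P$.

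## 4 A Matching Proper Delegation Game

We now show that the constant in Theorem 10 cannot be lowered. The scheme rewards pledge alone, so it has $b\equiv0$. We begin with a fact about all such schemes.

**Lemma 12.** *Suppose that $\rho$ does not depend on $\beta$, and that the rate does not depend on how delegators split their stake. In a PNE, stake is delegated only to active pools with positive reward. Consequently, an agent who deviates by opening a pool obtains a solo pool.*

*Proof.* A delegator has positive utility. So the rate $r(\mathbf p)$ is positive, and the delegator uses some active pool with reward $a>0$. If the other members of that pool hold $\sigma>0$, then holding $x$ there pays $x\min\{r(\mathbf p),a/(\sigma+x)\}$. This is strictly increasing in $x$, so any stake that earns nothing could be moved there profitably. ∎

### 4.1 The Reward Function

In this section $c_{min}=c_{max}=c$. Choose indices $k<m$ and a number $R$ such that
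$$s_k>s_{k+1}>s_{k+2},\qquad L:=\frac{\Lambda_m}{\Lambda_k}\ge2,\qquad w<R\le2w,\qquad c<Rs_k.\tag{5}$$
Define
$$r=\frac1L\Big(R-\frac{c}{(L-1)s_k}\Big),\qquad
\rho(\lambda,\beta)=\begin{cases}R\lambda+c&\text{if }\lambda\ge s_k,\\ r\lambda+c&\text{if }s_{k+1}\le\lambda<s_k,\\ 0&\text{if }\lambda<s_{k+1}.\end{cases}$$
By (5), $0<r<R/2\le w$. The per-unit profit of a solo pool is $-c/\lambda$, then $r$, then $R$ as $\lambda$ grows. With the max-delegate rate and any cap $\tau>s_1$, the scheme is therefore proper. Its core is $\{1,\dots,k\}$, and the role of agent $k+1$ is to set the rate $r$.

### 4.2 Structural Results regarding Equilibria

**Lemma 13.** *Every type profile has a PNE. Some type profile has a PNE with $O^P=\Lambda_m$.*

*Proof.* For the first claim, let agent $i$ run a solo pool if $\alpha_is_i\ge\epsilon_i$, and stay idle otherwise. As in Lemma 5, no deviation pays more than $\max\{0,\alpha_i\}s_i$ or $\epsilon_i$, so this is a PNE.

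For the second claim, put $\epsilon_i=rs_i$ for $i\le m$ and $\epsilon_i=ws_i$ for $i>m$. Let the core operate, let agents $k+1,\dots,m$ delegate so that $\sigma_j=Ls_j$ for all $j\le k$, and let the rest be idle. The rate is $r$, and all pools are feasible because $rL\le R$.

Delegators earn $rs_i=\epsilon_i$, and no agent outside the core can earn more than $rs_i$ by delegating or operating. Operator $j$ earns
$$\big(R-r(L-1)\big)s_j=\frac{R+c/s_k}{L}\,s_j\ \ge\ rs_j.$$
Every pool yields at most $(R+c/s_k)/L$, and further delegation only lowers its yield. So no operator gains by delegating. ∎

**Lemma 14.** *For every type profile, every PNE satisfies*
$$O^D_\ell\ \ge\ D_0:=\frac{\kappa\,\big(\Lambda_k-(k+1)c/R-s_1\big)}{1+\kappa+R/(4r)}.$$

*Proof.* No agent beyond $k+1$ operates, since it would earn $-c$. By Lemma 12, a core agent who does not operate could earn $Rs_i>ws_i$ from a solo pool. So no core agent is idle, and a core agent who delegates uses only pools of yield at least $R$. Such a pool has load at most $c/R$. The core agents who operate therefore have total pledge at least
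$$\Lambda_0:=\Lambda_k-(k+1)c/R.$$

Let $C$ be a controlling set with pledge $y$. Let $\Lambda'\ge\Lambda_0-y$ be the total pledge of the active core pools outside $C$, and let $W$ be their total size. If $\Lambda'=0$, then $y\ge\Lambda_0$ and we are done. Otherwise put $u=\Lambda'/(W+s_1)\in(0,1)$. We claim that
$$u\sigma_j\le\Big(1+\frac R{4r}\Big)s_j\qquad\text{for all }j\in C.\tag{6}$$
This is clear for a solo pool, so suppose that $\beta_j>0$. The rate is then positive, and hence at least $r$.

Consider the deviation in which $j$ delegates to the core pools outside $C$, in proportion to their sizes. The rate after this deviation is $R$. This is immediate if $j\le k$. If $j=k+1$, then the current positive rate must already be set by a core delegator.

After the deviation, a receiving pool $h$ yields at least $Rs_hW/(\sigma_h(W+s_j))$, a quantity less than $R$. So $j$ would earn at least
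$$\sum_h\frac{s_j\sigma_h}{W}\cdot\frac{Rs_hW}{\sigma_h(W+s_j)}=\frac{Rs_j\Lambda'}{W+s_j}\ \ge\ uRs_j.$$
The current utility of $j$ must be at least this large. There are two cases.

*Case 1: pool $j$ is feasible.* Its operator earns at most $Rs_j-r\beta_j$, so $\beta_j\le(1-u)Rs_j/r$. Since $u(1-u)\le1/4$, inequality (6) follows.

*Case 2: pool $j$ is infeasible.* Its operator earns at most $s_j(Rs_j+c)/\sigma_j-c$. Thus $\sigma_j\le s_j(Rs_j+c)/(uRs_j+c)\le s_j/u$, and (6) follows again.

Since $C$ is controlling, its size is at least $\kappa W$. Summing (6) over $C$ gives
$$\Big(1+\frac R{4r}\Big)y\ \ge\ \kappa uW\ \ge\ \kappa(\Lambda'-s_1)\ \ge\ \kappa(\Lambda_0-y-s_1),$$
which rearranges to $y\ge D_0$. ∎

### 4.3 Putting Everything Together

The total reward of all pools never exceeds $E_0:=R\Lambda_k+rs_{k+1}+(k+1)c$. Lemmas 13 and 14 now give the following.

**Theorem 15.** *Suppose that all agents have the same cost $c$ and that (5) holds. The proper scheme above has a PNE for every type profile, and it achieves $(\Lambda_m,D_0,E_0)$.*

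**Corollary 16 (The exact trade-off).** *Fix $w$, $\ell$ and $H$. Consider a sequence of instances with distinct stakes in $[1,H]$, a common cost $c$, and targets $P\le S$ and $E$ such that $E/P\to0$ and $E^2/P\to\infty$. Let $D^*$ be the supremum of the values $D$ for which some proper scheme achieves $(P,D,E)$. If $1/P\le c\to0$, then*
$$D^*=\Big(\frac{4\ell}{1-\ell}+o(1)\Big)\frac{E^2}{w^2P}.$$
*If instead $c\in(0,w]$ is fixed, then $D^*=\Theta(E^2/P)$.*

*Proof.* In both cases $\xi\to0$, condition (1) eventually holds, and $s_1=o(M^2/P)$. Theorem 10 gives the upper bounds.

For the first lower bound, fix a small $\delta>0$ and put $R=(1+\delta)w$. Take the largest $k$ with $\Lambda_k\le(1-2\delta)M$ and the least $m$ with $\Lambda_m\ge P$. Then (5) eventually holds. Since $k\le M$ and $c\to0$, eventually $E_0\le E$. Moreover $L\sim P/\Lambda_k\to\infty$ and $R/r\sim L$, so
$$D_0\sim\frac{4\kappa\Lambda_k}{L}\sim4\kappa(1-2\delta)^2\frac{M^2}{P}.$$
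Now let $\delta\to0$.

For fixed $c\le w$, take $R=2w$, the largest $k$ with $\Lambda_k\le M/4$, and $m$ as before. Then $E_0\le3E/4+O(1)$, $R/r\le2L$, and $\Lambda_k-(k+1)c/R\ge(\Lambda_k-1)/2$. Hence $D_0=\Omega(M^2/P)$. ∎

Stakes drawn from the truncated Pareto distribution used in [5] are bounded and almost surely distinct, so they meet the corollary's assumptions on stake.

**Observation 17.** The high-participation equilibrium of Lemma 13 is not detected by the conditions of [5], which require an operator's income from delegation to cover what it pays to delegators. Here that income is zero. The operator stays because its own move to delegation would raise the rate to $R$, while the other pools could pay only their much lower yields. This shows that the "only if" direction of Lemma 15 in [5] fails when a deviation makes other pools infeasible. The sufficiency direction is unaffected.

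## 5 Delegation Rewards that Respond to Participation

The max-delegate rate ignores how much stake is delegated, so pools have a great deal of spare capacity when participation is low. We now remove that slack while keeping the uniform rewards of Definition 1.

Costs are again private in $[c_{min},c_{max}]$. Choose $k$ with $s_k>s_{k+1}$, and put $R=2(w+c_{max}/s_k)$ and $E=R\Lambda_k$. Let $N(\mathbf p)$ be the total stake of the agents who are not idle. Define
$$\rho(\lambda,\beta)=\begin{cases}R\lambda&\text{if }\lambda\ge s_k,\\0&\text{otherwise,}\end{cases}
\qquad\qquad r(\mathbf p)=\frac{E}{2\max\{\Lambda_k,N(\mathbf p)\}}.$$
This $\rho$ is a proper reward function, so only the rate rule departs from [5].

**Theorem 18.** *For every type profile, this scheme has a PNE. Every PNE has $O^E=E$ and*
$$O^D_\ell\ \ge\ \frac{\ell\Lambda_k}{2}=\frac{\ell E}{4(w+c_{max}/s_k)},$$
*and every agent with $\epsilon_i<s_iE/(2S)$ participates in it. In particular, the scheme achieves $(S,\ell\Lambda_k/2,E)$.*

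*Proof.* Consider any PNE. Agents beyond $k$ do not operate, since their pools earn nothing. An agent $j\le k$ earns at most $Rs_j/2$ by idling or delegating. By Lemma 12, it could instead earn $Rs_j-c_j\ge Rs_j/2+ws_j$ from a solo pool. So exactly the agents $1,\dots,k$ operate. Hence $O^E=E$ and, by Lemma 12 again, $O^P=N$, where $N=N(\mathbf p)\ge\Lambda_k$.

Pool $j$ is feasible exactly when $\sigma_j\le2Ns_j/\Lambda_k$. These limits sum to $2N$, so some pool is strictly below its limit. An infeasible pool would have a delegator, who would gain by moving a little stake to that pool. So all pools are feasible. A set of pools of size at least $\ell N$ must then have pledge at least $\ell\Lambda_k/2$.

If an idle agent $i$ joins, every limit rises and the total spare room exceeds $s_i$. The agent can therefore earn $s_iE/(2(N+s_i))\ge s_iE/(2S)$. This proves the claim about participation.

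For existence, start with $N=\Lambda_k$ and scan the agents beyond $k$ in nondecreasing order of $\epsilon_i/s_i$. Admit agent $i$, and add $s_i$ to $N$, if $\epsilon_i/s_i\le E/(2(N+s_i))$. Let agents $1,\dots,k$ operate, let the admitted agents delegate in proportion to pledge, and let the rest be idle. All pools are then feasible at the final rate $r=E/(2N)$.

The last admitted agent has $\epsilon_i\le rs_i$, and by the ordering so do all admitted agents. A rejected agent still has no reason to join, because $N$ has only grown. Operator $j$ earns
$$Rs_j/2+rs_j-c_j\ \ge\ (w+r)s_j.$$
Idling pays at most $ws_j$. Delegating leaves $N$ unchanged and pays at most $rs_j$. The profile is therefore a PNE. ∎

No scheme can do much better.

**Proposition 19.** *Under any scheme, if $\epsilon_i=ws_i$ for all $i$, then every PNE with $O^E\le E$ has $O^D_\ell\le\ell E/w+s_1$.*

*Proof.* Each operator receives at least $ws_j$, so the total pledge is at most $E/w$. Sort the pools by decreasing $\sigma_j/s_j$. The shortest prefix that contains a fraction $\ell$ of the pledge is controlling, and its pledge is at most $\ell E/w+s_1$. ∎

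Theorem 18 is thus within a factor $4(1+c_{max}/(ws_k))$ of this bound, up to the additive term $s_1$.

**Corollary 20 (Separation).** *Fix $w,\ell,H$ and $0<c_{min}\le c_{max}$. Let $n$ agents have distinct stakes in $[1,H]$, and let $E\to\infty$ with $E=o(n)$. Every proper scheme that achieves $(S,D,E)$ has $D=O(1+E^2/n)$. The scheme of Theorem 18 achieves $(S,\Omega(E),E)$.*

*Proof.* Condition (1) holds for large $n$, so the first claim follows from Theorem 10. For the second, apply Theorem 18 with the largest $k$ such that $2(w+c_{max})\Lambda_k\le E$. ∎

At $E=\sqrt n$, every proper scheme that stays within budget and can reach full participation has an equilibrium, for some type profile, that is controlled by a bounded number of operators. Under the new rate, every controlling set in every equilibrium has pledge $\Omega(\sqrt n)$.

## 6 Conclusion

For bounded stakes and a budget that is small relative to participation, proper delegation games obey a square law. Up to an additive constant, their worst-case decentralization is at most of order $E^2/P$. We identified the exact constant for distinct stakes and a small common cost. Within the range of Theorem 10, no pool reward function that is nondecreasing in delegation avoids the loss, whereas a rate that responds to participation does.

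Several questions remain. The exact constant is open when operating costs are comparable to the outside return on an operator's stake. Our lower bound chooses idle utilities agent by agent and uses the cost profile $c_i=c_{min}$, so it would be useful to know whether it survives when all agents share one unknown idle utility, or when costs are drawn from a continuous prior. Finally, we do not know whether uniform delegation rewards can close the factor of four between Theorem 18 and Proposition 19.

## References

[1] I. Anagnostides, K. Bhawalkar, C. Liaw, A. Mehta, R. Paes Leme, Y. Teng, G. Velegkas and W. Zheng. Compensation design. arXiv:2607.14438, 2026.

[2] L. Brünjes, A. Kiayias, E. Koutsoupias and A.-P. Stouka. Reward sharing schemes for stake pools. In *IEEE European Symposium on Security and Privacy*, pages 256–275, 2020.

[3] H. Gersbach, A. Mamageishvili and M. Schneider. Staking pools on blockchains. arXiv:2203.05838, 2022.

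[4] A. Kiayias, E. Koutsoupias, E. Markakis and P. Tsamopoulos. Pool formation in oceanic games: Shapley value and proportional sharing. arXiv:2505.04422, 2025.

[5] A. Kiayias, E. Koutsoupias, F. Marmolejo-Cossio and A.-P. Stouka. Balancing participation and decentralization in proof-of-stake cryptocurrencies. arXiv:2407.08686, 2024.

[6] M. Liesenfelt et al. Pledge leverage-based staking rewards. Cardano Improvement Proposal CIP-50.

[7] C. Ovezik and A. Kiayias. Decentralization analysis of pooling behavior in Cardano proof of stake. In *ACM International Conference on AI in Finance*, pages 18–26, 2022.

[8] Y. Singer. Budget feasible mechanisms. In *IEEE Symposium on Foundations of Computer Science*, 2010.

[9] S. Sokoto, L. Balduf, O. Ascigil, W. Yang, Q. Ye, G. Tyson and M. Król. Does delegation deliver? Identifying challenges in proof of stake with delegation. arXiv:2611.39871, 2026.
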